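\documentclass[aip,chaos,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand\epsilon{\varepsilon}

\begin{document}

\title{A staircase of attractor dimensions in FitzHugh-Nagumo networks with Cantor-type architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study delay-coupled FitzHugh-Nagumo networks of $N$ nodes with Cantor-type connectivity. It has been suggested that they synchronize once the product $\kappa$ of coupling strength and node degree exceeds one. We ask how many degrees of freedom actually survive beyond this value. We find critical values $\kappa_1\ge\kappa_2\ge\dots>1$, converging to one, such that the global attractor has dimension $O((\ln N)^m)$ for $\kappa>\kappa_{m+1}$. They depend on the base pattern and on a divisibility property of $N$. The bound holds for any fixed delay and any bounded heterogeneous thresholds. For thresholds close enough to zero, the dimension is of order $N$ if $\kappa<1$. It is of exact order $(\ln N)^m$ if $\kappa_{m+1}<\kappa<\kappa_m$ and, in addition, the delay is long enough; both requirements depend on $\kappa$. For the middle-third pattern this also holds without delay, and $\kappa_m\approx1.591,\,1.278,\,1.088,\dots$. Under the same conditions, order $(\ln N)^m$ channels of noninvasive linear feedback with bounded gain are necessary and sufficient to synchronize identical nodes.
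\end{abstract}

\maketitle

\section{Introduction}

Synchronization reduces the number of degrees of freedom of a system of coupled oscillators \cite{PIK01}. A synchronized population behaves like a single unit, however large it is, whereas a weakly coupled one may need several variables for each member. In neural systems this reduction is associated with pathological rhythms, so one would like to know how it depends on the wiring and how much control is needed to influence it.

Motivated by the fractal organization of the brain, several authors have studied rings in which the neighbors of each node form a finite Cantor set \cite{OME15,ULO16,KRI17}. Plotnikov, Lehnert, Fradkov, and Sch\"oll \cite{PLO16} placed heterogeneous FitzHugh-Nagumo (FHN) neurons on such rings. From the behavior of one node attached to a synchronized population, they suggested that a network synchronizes if
\begin{equation}\label{crit}
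\kappa\equiv Cn_{\min}>1,
\end{equation}
where $C$ is the coupling strength and $n_{\min}$ the minimal degree. This criterion involves neither the mean excitation threshold nor the arrangement of the links.

Rigorous sufficient conditions for synchrony are available for instantaneous \cite{PLO19,AMI20} and for delayed coupling \cite{STE14}. For long delays, the linear stability of synchrony is governed by the moduli of the eigenvalues of the coupling matrix \cite{FLU10}. Less is known about the size of the dynamics when such conditions fail. Zeeb \textit{et al.} \cite{ZEE13} studied the Kaplan-Yorke dimension of delay-coupled maps and lasers. For all-to-all coupled maps they found a single jump, proportional to the network size, at the onset of synchrony.

Here we ask what happens to a Cantor-type network at the value \eqref{crit}. We measure its degrees of freedom by the dimension of the global attractor $\cA$, which contains all bounded motions, stable or not. The answer is simplest for the middle-third network of Ref.~\onlinecite{PLO16} with zero thresholds and no delay. As the number of nodes $N$ grows,
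\begin{equation}\label{stair}
\dim\cA\asymp
\begin{cases}
N, & 0<\kappa<1,\\
(\ln N)^m, & \kappa_{m+1}<\kappa<\kappa_m,\quad m=1,2,\dots,\\
1, & \kappa>\kappa_1,
\end{cases}
\end{equation}
with explicit numbers $\kappa_m$ decreasing to $1$. Here $\asymp$ denotes equality up to factors independent of $N$. Thus $\kappa=1$ is a sharp transition, at which the dynamics ceases to be extensive. However, infinitely many further transitions separate it from global synchrony.

We prove the upper bounds for every base pattern with at least two ones and one zero, every fixed delay, and arbitrary bounded thresholds. The matching lower bounds need thresholds close to zero. For $\kappa>1$ they also need either a sufficiently long delay or the middle-third pattern without delay. For the mean threshold $1$ used in the simulations of Ref.~\onlinecite{PLO16} we obtain upper bounds only.

The proofs draw on two sources. Attractor dimensions are classically bounded from below by unstable manifolds \cite{BAV92} and from above by a contraction up to finitely many modes \cite{CHU08}; we need such bounds with constants independent of $N$. To treat the spectrum, we split a frequency into widely separated groups of digits. Sarnak \cite{SAR80} and Sidorov and Solomyak \cite{SID03} used this idea to show that the Fourier coefficients of Cantor-Lebesgue measures have countable closure, and a related digit count appears in Ref.~\onlinecite{CHU87}. To our knowledge, the exact growth orders obtained here and their dynamical consequences are new.

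Section~\ref{Sec:model} sets up the model. Section~\ref{Sec:dyn} bounds the attractor dimension by numbers of eigenvalues. In Sec.~\ref{Sec:hier} we count these eigenvalues and obtain the main result, Theorem~\ref{T2}. Section~\ref{Sec:control} shows that, for identical nodes, the same staircase gives the number of feedback channels needed for synchronization. Section~\ref{Sec:concl} concludes.

\section{Model equation}\label{Sec:model}

We consider the network \cite{FIT61,NAG62,PLO16}
\begin{equation}\label{m0}
\begin{aligned}
\epsilon\dot u_i&=u_i-\frac{u_i^3}{3}-v_i+C\sum_{j}G_{ij}[u_j(t-\tau)-u_i(t)],\\
\dot v_i&=u_i+a_i,
\end{aligned}
\end{equation}
with $\epsilon>0$, $C>0$, $\tau\ge0$, and node indices taken modulo $N$. The thresholds satisfy $|a_i-\mu|\le\sigma$ and $|a_i|\le A$, where $A$ is a fixed constant.

The base pattern $B$ is a string of $b$ zeros and ones. Let $D\subset\{0,\dots,b-1\}$ be the set of positions of the ones and $c=|D|$. We always assume $2\le c<b$. After $n$ iterations the network has $N=b^n+1$ nodes, and $G_{ij}=1$ if
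\begin{equation}\label{links}
j-i\equiv 1+\sum_{l=0}^{n-1}d_lb^l \pmod N\quad\text{with all } d_l\in D,
\end{equation}
while $G_{ij}=0$ otherwise. Each node has $c^n$ inputs. With $\bP=c^{-n}\mathbf G$, $\kappa=Cc^n$, and $F(u)=u^3/3+(\kappa-1)u$, Eq.~\eqref{m0} becomes
\begin{equation}\label{m}
\epsilon\dot u_i=-F(u_i)-v_i+\kappa\,[\bP\bu(t-\tau)]_i,\qquad \dot v_i=u_i+a_i .
\end{equation}
We keep $\epsilon$, $\tau$, and $\kappa$ fixed as $n\to\infty$.

The phase space is $C([-\tau,0],\mathbb R^{2N})$. The global attractor $\cA$ consists of the states lying on solutions that are defined and bounded for all $t\in\mathbb R$, and $\dim$ is the upper box-counting dimension. Our lower bounds come from manifolds contained in $\cA$, so all results hold for the Hausdorff dimension too. We write
\begin{equation}
M(\theta)=\#\{\text{eigenvalues $p$ of $\bP$ with } |p|>\theta\},
\end{equation}
counting multiplicities. Vector norms are Euclidean. The letter $K$ denotes positive constants that may change from line to line but depend neither on $N$ nor on the individual $a_i$.

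\section{Analysis of the network dynamics}\label{Sec:dyn}

This section relates $\dim\cA$ to the spectrum of $\bP$. We first bound the solutions, then study the equilibrium point, and finally compare pairs of solutions. Throughout the section, $\bP$ in Eq.~\eqref{m} may be any real normal matrix with $\|\bP\|\le1$ and $\sum_j|P_{ij}|\le\Lambda$ for all $i$, where $\Lambda\ge1$. The Cantor-type matrices are circulant, hence normal, and have $\Lambda=1$.

\subsection{Boundedness of solutions}

Boundedness of delay-coupled networks is known in considerable generality \cite{STE14}. We need a bound for each node that does not grow with $N$. Put $w_i=\kappa[\bP\bu(t-\tau)]_i$ and
\begin{equation}
z_i^\pm=\pm v_i+\epsilon\max(\pm u_i+A+1,\,0),
\end{equation}
so that $|v_i|\le\max(z_i^+,z_i^-)$. For almost every $t$ with $u_i\le-A-1$ we have $\dot z_i^+=u_i+a_i\le-1$. For $u_i>-A-1$,
\begin{equation}
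\dot z_i^+=u_i+a_i-F(u_i)+\epsilon(u_i+A+1)+w_i-z_i^+\le K_0-1+|w_i|-z_i^+,
\end{equation}
with $K_0=K_0(\epsilon,\kappa,A)>0$, because $F$ is cubic. The same applies to $z_i^-$, since $F$ is odd. Hence $\dot z_i^\pm\le-1$ almost everywhere on the set where $z_i^\pm\ge K_0+|w_i|$.

Let $\mathcal B_U$ be the set of states with $|u_i|\le U$ on the whole delay interval and $z_i^\pm\le K_0+\kappa\Lambda U$ at the present time, for all $i$. Choose $U_0>0$ such that $F(u)\ge K_0+1+4\kappa\Lambda u$ for $u\ge U_0/2$, and let $U\ge U_0$. In $\mathcal B_U$ we have $|w_i|\le\kappa\Lambda U$, and $|u_i|\ge U/2$ implies
\begin{equation}
\epsilon\frac{d|u_i|}{dt}\le-F(|u_i|)+K_0+2\kappa\Lambda U\le-1 .
\end{equation}
Therefore $\mathcal B_U$ is forward invariant. After the time $\epsilon U/2+\tau$ the activators are bounded by $U/2$ on the delay interval. After a further time $\kappa\Lambda U/2$ the state lies in $\mathcal B_{U/2}$. Every bounded set is contained in some $\mathcal B_{2^jU_0}$, so iteration gives the following.

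\begin{proposition}\label{P1}
All solutions of Eq.~\eqref{m} exist for $t\ge0$. They enter $\mathcal B_{U_0}$ in a time that is uniform on bounded sets of initial data, and remain there. The number $U_0$ depends only on $\epsilon,\kappa,A,\Lambda$. In particular, $\cA\subset\mathcal B_{U_0}$.
\end{proposition}

\subsection{Instability of the equilibrium point}\label{Sec:lin}

Equation~\eqref{m} has one equilibrium, with $u_i=-a_i$. Its characteristic function is $\lambda^N\det\Delta(\lambda)$, where
\begin{equation}
\Delta(\lambda)=(\epsilon\lambda+\lambda^{-1}+\kappa-1)\,\mathrm{Id}+\operatorname{diag}(a_i^2)-\kappa\e^{-\lambda\tau}\bP .
\end{equation}
We use the unstable manifold theorem for smooth retarded equations \cite{HAL93,KRI99} in the following form. Suppose the characteristic function has $d$ zeros with $\operatorname{Re}\lambda>0$, counted with multiplicity; zeros on the imaginary axis are allowed. Then there is a $d$-dimensional $C^1$ manifold through the equilibrium, tangent to the corresponding generalized eigenspace, whose points lie on solutions tending to the equilibrium as $t\to-\infty$. By Proposition~\ref{P1}, this manifold is contained in $\cA$.

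For $a_i\equiv\mu$ the matrix $\Delta$ equals $\Delta_\mu=\kappa\e^{-\lambda\tau}[\chi(\lambda)\,\mathrm{Id}-\bP]$, where
\begin{equation}\label{chi}
\chi(\lambda)=\e^{\lambda\tau}\Big(\theta_*+\frac{\epsilon\lambda+\lambda^{-1}}{\kappa}\Big),\qquad \theta_*=1-\frac{1-\mu^2}{\kappa}.
\end{equation}
We call a compact set $Y\subset\mathbb C$ \textit{unstable} if, for every $p\in Y$, the equation $\chi(\lambda)=p$ has a root with $\operatorname{Re}\lambda>0$. We need three examples.

(a) \textit{If $\theta_*<0$, a small disc around $0$ is unstable.} Indeed, $\chi=0$ means $\epsilon\lambda^2+\kappa\theta_*\lambda+1=0$. Its roots have positive real part, and $\chi$ is an open map.

(b) \textit{If $\tau=0$ and $\theta_*<\theta<1$, the interval $[\theta,1]$ is unstable.} Now the equation is $\epsilon\lambda^2+\kappa(\theta_*-p)\lambda+1=0$, and the middle coefficient is again negative.

(c) \textit{If $0<\theta_*<\theta<1$, the annulus $\theta\le|p|\le1$ is unstable provided that}
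\begin{equation}\label{long}
\frac{\tau}{\epsilon}\ge\frac{8\,[9+\ln(1/\theta_*)]}{\kappa\theta_*\varrho},\qquad \varrho=\min\Big(1,\frac12\ln\frac{\theta}{\theta_*}\Big).
\end{equation}
To see this, put $\omega=\epsilon^{-1/2}$ and $\lambda=\ii\omega+\zeta/\tau$. Choose $\zeta_0$ with $\e^{\zeta_0}=p\,\e^{-\ii\omega\tau}/\theta_*$ and $1\le\operatorname{Im}\zeta_0<1+2\pi$. Then $\chi=p$ reads
\begin{equation}
1-\e^{\zeta_0-\zeta}+\frac{\epsilon\zeta}{\kappa\theta_*\tau}\,\frac{\lambda+\ii\omega}{\lambda}=0 .
\end{equation}
On the disc $|\zeta-\zeta_0|\le\varrho$ we have $\operatorname{Re}\zeta>0$, $|\lambda|\ge\omega$, and $|\zeta|<9+\ln(1/\theta_*)$. By Eq.~\eqref{long}, the last term has modulus less than $\varrho/4$. On the boundary circle, $|1-\e^{\zeta_0-\zeta}|\ge(3-\e)\varrho>\varrho/4$. Rouch\'e's theorem gives a root in the disc.

We now allow heterogeneous thresholds. Suppose that $Y$ is unstable and that the spectrum of $\bP$ lies in a fixed countable compact set $\Sigma$. Consider the regions
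\begin{equation}\label{region}
\Omega=\{\lambda:\ \operatorname{Re}\lambda>r_0,\ |\lambda|<R_0\}.
\end{equation}
Since $\chi$ is open and $Y$ is compact, $Y\subset\chi(\Omega)$ for all small $r_0>0$ and large $R_0$. Since $\chi^{-1}(\Sigma)$ is countable, we can choose $r_0$ and $R_0$ so that the contour $\Gamma=\partial\Omega$ avoids it. Then $\chi(\Gamma)$ has positive distance from $\Sigma$. Because $\bP$ is normal,
\begin{equation}\label{res}
\|\Delta_\mu(\lambda)^{-1}\|\le K
\end{equation}
in a connected neighborhood of $\Gamma$ in the right half-plane, and both $K$ and the neighborhood are independent of $\bP$.

Each eigenvalue in $Y$ contributes a zero of $\det\Delta_\mu$ in $\Omega$. If $\max_i|a_i^2-\mu^2|<1/K$, every convex combination of $\Delta_\mu$ and $\Delta$ is invertible on $\Gamma$. The two determinants then have equally many zeros in $\Omega$. We have proved:

\begin{proposition}\label{P2}
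Let $Y$ be unstable and let the spectrum of $\bP$ lie in a countable compact set $\Sigma$. There is $\sigma_0>0$, depending only on $Y,\Sigma,\epsilon,\tau,\kappa,\mu$, such that for $\sigma\le\sigma_0$ the dimension of $\cA$ is at least the number of eigenvalues of $\bP$ in $Y$.
\end{proposition}

\subsection{Attractor dimension and synchronization}

Fix a real number $\theta<1-1/\kappa$, possibly negative, and put $\delta=\kappa(1-\theta)-1>0$. Let $\bQ=(\bP^{\mathrm T}\bP)^{1/2}$, and let $\Pi$ be the orthogonal projection onto the eigenspaces of $\bQ$ with eigenvalues above $\theta$. Its rank is $M(\theta)$. Diagonalizing $\bP$ by a unitary matrix shows that
\begin{equation}\label{modes}
\begin{aligned}
2\langle\bx,\bP\bx'\rangle&\le\langle\bx,\bQ\bx\rangle+\langle\bx',\bQ\bx'\rangle,\\
(1-\kappa)|\bx|^2+\kappa\langle\bx,\bQ\bx\rangle&\le-\delta|\bx|^2+(1+\delta)|\Pi\bx|^2 .
\end{aligned}
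\end{equation}

Take two solutions in $\mathcal B_{U_0}$, with threshold vectors $\mathbf a$ and $\tilde{\mathbf a}$. The differences $\bx=\bu-\tilde\bu$ and $\by=\mathbf v-\tilde{\mathbf v}$ obey
\begin{equation}\label{diff}
\epsilon\dot\bx=(1-\kappa-\Phi)\bx-\by+\kappa\bP\bx_\tau,\qquad\dot\by=\bx+\bm\alpha .
\end{equation}
Here $\bx_\tau=\bx(t-\tau)$, $\bm\alpha=\mathbf a-\tilde{\mathbf a}$, and $\Phi$ is diagonal with entries $(u_i^2+u_i\tilde u_i+\tilde u_i^2)/3\in[0,U_0^2]$. We extend the Lyapunov function of Ref.~\onlinecite{PLO16} by a memory term and by a cross term, which produces decay of $\by$:
\begin{multline}
V=\epsilon|\bx|^2+|\by|^2+2\eta\epsilon\langle\bx,\by\rangle\\
+\int_{t-\tau}^{t}\Big[\kappa\langle\bx(s),\bQ\bx(s)\rangle+\delta\Big(1-\frac{t-s}{2\tau}\Big)|\bx(s)|^2\Big]ds .
\end{multline}
For $\tau=0$, integrals over the delay interval are omitted. For small $\eta>0$, $V$ is equivalent to $|\bx|^2+|\by|^2+\int_{t-\tau}^t|\bx|^2ds$, uniformly in $N$. Equations~\eqref{modes} and \eqref{diff} and $\Phi\ge0$ give
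\begin{multline}
\dot V\le-\delta|\bx|^2-\frac\delta2|\bx_\tau|^2-\frac{\delta}{2\tau}\int_{t-\tau}^t|\bx|^2ds+2(1+\delta)|\Pi\bx|^2+2\langle\by,\bm\alpha\rangle\\
+\eta\big[-|\by|^2+K(|\bx|^2+|\bx_\tau|^2+|\bm\alpha|^2)\big].
\end{multline}
The last line bounds the derivative of the cross term, and its $K$ does not depend on $\eta$. We take $\eta K\le\delta/2$ and use $2\langle\by,\bm\alpha\rangle\le\eta|\by|^2/2+2|\bm\alpha|^2/\eta$. This yields, with $\beta>0$ independent of $N$,
\begin{equation}\label{key}
\dot V\le-\beta V+K\big(|\Pi\bx|^2+|\bm\alpha|^2\big).
\end{equation}

First let both solutions lie in $\cA$, so that $\bm\alpha=0$. By Eq.~\eqref{key}, $V(t)\le\e^{Kt}V(0)$. Fix $T$ with $\e^{-\beta T}\le1/32$. Then Eq.~\eqref{diff} gives $\int_0^T|\dot\bx|^2dt\le KV(0)$. With the sampling times $t_j=jT/J$,
\begin{equation}
\int_0^T|\Pi\bx|^2dt\le\frac{2T}{J}\sum_{j=0}^{J-1}|\Pi\bx(t_j)|^2+\frac{2T^2}{J^2}\int_0^T|\dot\bx|^2dt .
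\end{equation}
We integrate Eq.~\eqref{key} and choose $J$ large, independently of $N$, to obtain
\begin{equation}\label{squeeze}
V(T)\le\frac{V(0)}{16}+K_1^2\sum_{j=0}^{J-1}|\Pi\bx(t_j)|^2 .
\end{equation}

We now apply the covering argument of Ref.~\onlinecite{CHU08}, measuring distances in $\cA$ by $\sqrt V$. Let $S$ be the time-$T$ map. Let $Z$ assign to a state the vector $(K_1\Pi\bu(t_j))_{j<J}$, which lies in a space of dimension $JM(\theta)$. The map $Z$ has a Lipschitz constant $K_2$ independent of $N$.

If $E\subset\cA$ has diameter at most $d$, then $Z(E)$ can be covered by $(1+16K_2)^{JM(\theta)}$ balls of radius $d/8$. By Eq.~\eqref{squeeze}, $S$ maps the part of $E$ over each ball to a set of diameter at most $d/4+d/4=d/2$. Since $S\cA=\cA$, iteration bounds the dimension by $JM(\theta)\log_2(1+16K_2)$. The time-$\tau$ map takes $\cA$ onto itself and is Lipschitz from $\sqrt V$ to the supremum norm. Hence the bound holds in that norm too.

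Next suppose that $\bP$ is circulant and that all vectors in the range of $\Pi$ have period $q$ in the node index, where $q$ divides $N$. We compare a solution with its rotated copy $\tilde u_i=u_{i+s}$, $\tilde v_i=v_{i+s}$, $\tilde a_i=a_{i+s}$, where $s$ is a multiple of $q$. Then $\Pi\bx=0$ and $|\bm\alpha|^2\le4N\sigma^2$. Let $\bar u_i,\bar v_i$ be the averages over the nodes congruent to $i$ modulo $q$. Integrating Eq.~\eqref{key} and averaging over $s$ gives
\begin{equation}\label{sync}
\limsup_{t\to\infty}\frac1N\sum_i\big[(u_i-\bar u_i)^2+(v_i-\bar v_i)^2\big]\le K\sigma^2 .
\end{equation}
We collect the two conclusions.

\begin{proposition}\label{P3}
Let $\theta<1-1/\kappa$. Then $\dim\cA\le KM(\theta)$. If $\bP$ is circulant and all its Fourier modes with eigenvalues $|p|>\theta$ have a period $q$ dividing $N$, then every solution satisfies Eq.~\eqref{sync}. For $\sigma=0$ the convergence is uniform on bounded sets of initial data. The constants depend only on $\epsilon,\tau,\kappa,\theta,A,\Lambda$.
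\end{proposition}

\section{Analysis of the Cantor-type topology}\label{Sec:hier}

We return to the networks \eqref{links}. The degree alone gives $M(\theta)\le\theta^{-2}\operatorname{tr}\bP^{\mathrm T}\bP=\theta^{-2}N/c^n$, which is a positive power of $N$. In this section we find the true order of $M(\theta)$, deduce the dimension of the attractor, and evaluate the result for the patterns of Ref.~\onlinecite{PLO16}.

\subsection{Eigenvalues and critical levels}

Let $d_*=\min D$, let $g$ be the greatest common divisor of the numbers $d-d_*$ with $d\in D$, and put
\begin{equation}
q=\gcd(g,b^n+1).
\end{equation}
There are finitely many possible values of $q$, all coprime to $b$. \textit{From now on, $n$ runs through an infinite set on which $q$ is constant.}

Define
\begin{equation}
f(\xi)=\frac1c\sum_{d\in D}\e^{2\pi\ii(d-d_*)\xi/g},\qquad W(\xi)=\prod_{j\ge1}|f(\xi/b^j)| .
\end{equation}
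The function $|f|$ is even and $1$-periodic, and it equals $1$ only at the integers. Hence
\begin{equation}
\rho=\max\{|f(\xi)|:\ 1/(2b)\le|\xi|\le1/2\}<1 .
\end{equation}
By Eq.~\eqref{links}, the Fourier mode with wave number $k$ has the eigenvalue
\begin{equation}\label{pk}
p_k=\e^{2\pi\ii kx_0/N}\prod_{j=0}^{n-1}f(b^jh/N),\qquad h\equiv gk \pmod N,
\end{equation}
where $x_0=1+d_*(b^n-1)/(b-1)$. As $k$ runs through the residues modulo $N$, the residue $h$ runs $q$ times through the multiples of $q$. The $q$ modes with $h\equiv0$ have $|p_k|=1$ and period $q$.

The function $W$ is the modulus of the Fourier transform of a probability measure on $[0,1]$, namely the Cantor measure with base $b$ and digits $(d-d_*)/g$. It is therefore even and $2\pi$-Lipschitz, with $W\le W(0)=1$. Since $c<b$, this measure is singular, so $W(\ell)>0$ for some integer $\ell\ne0$. Moreover,
\begin{equation}\label{scal}
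W(b^s\xi)=W(\xi)\prod_{j=0}^{s-1}|f(b^j\xi)| .
\end{equation}
For integers $\ell,\ell'$ this gives $W(b\ell)=W(\ell)$ and
\begin{equation}\label{merge}
W(\ell+b^s\ell')\ge W(\ell)\,W(\ell'+b^{-s}\ell)\ge W(\ell)W(\ell')-2\pi|\ell|b^{-s}.
\end{equation}

We define the critical levels and critical couplings by
\begin{equation}\label{theta}
\theta_m=\sup\Big\{\prod_{i=1}^mW(\ell_i):\ \ell_i\in\mathbb Z\setminus\{0\},\ \sum_{i=1}^m\ell_i\equiv0\ (\mathrm{mod}\ q)\Big\},\qquad \kappa_m=\frac1{1-\theta_m}.
\end{equation}
Merging two of the integers by Eq.~\eqref{merge}, with $b^s\equiv1\pmod q$ and $s\to\infty$, shows that $\theta_m\ge\theta_{m+1}$. Using pairs $\pm\ell$ shows that $\theta_{2m}>0$. For every integer $\ell\ne0$, one of the numbers $|\ell|/b^j$, $j\ge1$, lies in $[1/(2b),1/2)$, so $\theta_m\le\rho^m$. Consequently
\begin{equation}
\infty>\kappa_1\ge\kappa_2\ge\dots>1,\qquad\kappa_m\to1 .
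\end{equation}

\subsection{Number of large eigenvalues}

\textit{Lower bound.} Let $0<\theta<\theta_m$. Choose $\ell_1,\dots,\ell_m$ as in Eq.~\eqref{theta} with $\prod_iW(\ell_i)>\theta$, and put $\bar\ell=\max_i|\ell_i|$. Take a large $L$ with $b^L\equiv1\pmod q$ and $b^L>4\bar\ell$, and consider
\begin{equation}
h=\sum_{i=1}^m\ell_i\,b^{Lj_i},\qquad 0\le j_1<\dots<j_m\le n/L-1 .
\end{equation}
These $\binom{\lfloor n/L\rfloor}{m}$ integers are multiples of $q$. They are distinct, as one sees from the lowest place in which two of the sums differ. Since $|h|\le2\bar\ell b^{n-L}<N/2$, they are also distinct modulo $N$. Equation~\eqref{scal} and repeated use of Eq.~\eqref{merge} give
\begin{equation}
|p_k|\ge W(b^nh/N)=W(h-h/N)\ge\prod_{i=1}^mW(\ell_i)-2\pi(m+1)\bar\ell b^{-L}.
\end{equation}
For $L$ large, independently of $n$, this exceeds $\theta$. Thus $M(\theta)\ge n^m/K$ for large $n$.

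\textit{Upper bound.} Let $0<\theta<1$, and suppose that $|p_k|>\theta$ and $h\not\equiv0$. For $j\ge0$ let $\xi_j\in(-1/2,1/2]$ be congruent to $b^jh/N$ modulo $1$. Then $\xi_j\ne0$, and $\xi_{j+n}\equiv-\xi_j$ because $b^n\equiv-1\pmod N$. The numbers $e_j=b\xi_j-\xi_{j+1}$ are integers with $|e_j|\le b$.

Call the index $j$ \textit{active} if $|\xi_j|\ge1/(2b)$. This property has period $n$. At an inactive index, $\xi_{j+1}=b\xi_j$ and $e_j=0$. Hence each period contains an active index. Each active index contributes a factor at most $\rho$ to $|p_k|$, so a period contains at most $R=\lceil\ln\theta/\ln\rho\rceil$ of them.

Fix $L\ge1$, and call a maximal run of inactive indices a \textit{gap} if its length is at least $L$. For $n>RL$ there are $r$ gaps per period, with $1\le r\le R$. Let $s_0<s_1<\dots<s_r=s_0+n$ be the first indices of successive gaps, with $1\le s_0\le n$. Then $|\xi_{s_i}|\le b^{-L}/2$. Define the integers
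\begin{equation}\label{ell}
\ell_i=b^{s_i-s_{i-1}}\xi_{s_{i-1}}-\xi_{s_i}=\sum_{j=s_{i-1}}^{s_i-1}e_j\,b^{s_i-1-j},\qquad i=1,\dots,r .
\end{equation}
None of them vanishes. Otherwise we would have $\xi_{s_i-1}=\xi_{s_i}/b$, although $s_i-1$ is active. The active indices in the sum lie in $[s_i-RL,s_i)$, so $|\ell_i|\le2b^{RL}$. Since $\xi_{s_r}=-\xi_{s_0}$, telescoping gives
\begin{equation}\label{tele}
\sum_{i=1}^rb^{s_r-s_i}\ell_i=(b^n+1)\xi_{s_0}\equiv b^{s_0}h\pmod N .
\end{equation}
The left-hand side is thus divisible by $q$. As $W(b^{s_r-s_i}\ell_i)=W(\ell_i)$, we conclude that $\prod_iW(\ell_i)\le\theta_r$.

Now write $|p_k|=\prod_iX_i$ with $X_i=\prod_{s_{i-1}\le j<s_i}|f(\xi_j)|$. Equations~\eqref{scal} and \eqref{ell} give $X_iW(\xi_{s_{i-1}})=W(\ell_i+\xi_{s_i})$. The Lipschitz bound then yields $X_i\le W(\ell_i)+2\pi b^{-L}$. All $X_i$ and $W(\ell_i)$ lie in $[0,1]$, so
\begin{equation}
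\theta<|p_k|\le\theta_r+2\pi Rb^{-L}.
\end{equation}

Suppose that $\theta>\theta_{m+1}$, and choose $L$ with $2\pi Rb^{-L}<\theta-\theta_{m+1}$. Then $r\le m$. For $m=0$ this is impossible, so only the modes with $h\equiv0$ remain. For $m\ge1$ there are $O(n^m)$ choices of the $s_i$ and boundedly many choices of the $\ell_i$. By Eq.~\eqref{tele} they determine $h$. Thus $M(\theta)\le Kn^m$.

\textit{Limit points.} To apply Proposition~\ref{P2}, we show that the closure $\Sigma$ of the union of the spectra over all $n$ is countable. The argument follows Refs.~\onlinecite{SAR80,SID03}. Since $(b-1)x_0\equiv b-1-2d_*\pmod N$, Eq.~\eqref{pk} gives
\begin{equation}
p_k^{\,g(b-1)}=\e^{2\pi\ii(b-1-2d_*)\xi_0}\,\Psi^{g(b-1)},\qquad\Psi=\prod_{j=0}^{n-1}f(\xi_j).
\end{equation}
For $h\equiv0$ the right-hand side is $1$. It therefore suffices to show, for each $\theta>0$, that the pairs $(\xi_0,\Psi)$ with $h\not\equiv0$ and $|\Psi|>\theta$ have countably many limits as $n\to\infty$.

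Mark the indices $0$, $n$, $2n$ and the active indices between them. There are at most $2R+3$ marks. Pass to a subsequence along which the number of marks, the place of $n$ among them, and the digits $e_j$ at the marks are constant, and each distance between consecutive marks is constant or tends to infinity. There are countably many possibilities for these data.

We have $\xi_j=\sum_{l\ge j}e_lb^{j-l-1}$. Hence the data determine the limit of $\xi_j$ for every $0\le j<n$ at a fixed offset from a mark. The indices more than $L$ steps before the next mark satisfy $\sum|\xi_j|=O(b^{-L})$, so together they contribute a factor $1+O(b^{-L})$ to $\Psi$, uniformly in $n$. Letting $L\to\infty$ shows that the data determine the limit of $(\xi_0,\Psi)$. This completes the proof of the following theorem.

\begin{theorem}\label{T1}
Fix a pattern with $2\le c<b$, the value of $q$, and $0<\theta<1$. For all large $n$:
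\begin{enumerate}
\item[(i)] if $\theta<\theta_m$, then $M(\theta)\ge n^m/K$;
\item[(ii)] if $\theta>\theta_{m+1}$, $m\ge0$, then $M(\theta)\le Kn^m$;
\item[(iii)] if $\theta>\theta_1$, only the $q$ modes of period $q$ have $|p_k|>\theta$.
\end{enumerate}
The spectra of all the matrices $\bP$ lie in one countable compact set.
\end{theorem}

\subsection{Influence of the coupling strength on the dimension}

We combine Theorem~\ref{T1} with Sec.~\ref{Sec:dyn}. If $\kappa>\kappa_{m+1}$, we apply Proposition~\ref{P3} with $\theta_{m+1}<\theta<1-1/\kappa$. For arbitrary $\kappa$ we apply it with $M(\theta)\le N$.

For the lower bounds we use Proposition~\ref{P2}. If $\kappa<1-\mu^2$, then $\theta_*<0$. The unstable disc of example (a) contains all eigenvalues except for a number bounded by a power of $n$.

If $1<\kappa<(1-\mu^2)\kappa_m$, then $0<\theta_*<\theta_m$. We put $\theta=(\theta_*+\theta_m)/2$ and assume
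\begin{equation}\label{H}
\text{either Eq.~\eqref{long} holds,}\qquad\text{or } \tau=0 \text{ and } B=[1~0~1].
\end{equation}
In the first case, the unstable annulus of example (c) contains at least $M(\theta)$ eigenvalues. In the second case $\bP$ is symmetric, $N$ is even, and all offsets in Eq.~\eqref{links} are odd. The spectrum is then real with $p_{k+N/2}=-p_k$, so the unstable interval of example (b) contains at least $M(\theta)/2$ eigenvalues. Since $n\asymp\ln N$, we arrive at the main result.

\begin{theorem}\label{T2}
Fix a pattern with $2\le c<b$, the value of $q$, and $\epsilon,\kappa>0$, $\tau\ge0$, $\mu$, $A$. Define $\kappa_m$ by Eq.~\eqref{theta}. The following hold for all large $n$, with $K$ and $\sigma_0>0$ independent of $n$.
\begin{enumerate}
\item[(i)] For all thresholds $|a_i|\le A$ we have $\dim\cA\le KN$. If $\kappa>\kappa_{m+1}$, $m\ge0$, then $\dim\cA\le K(\ln N)^m$.
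\item[(ii)] If $\kappa<1-\mu^2$ and $\sigma\le\sigma_0$, then $\dim\cA\ge N/2$.
\item[(iii)] If $1<\kappa<(1-\mu^2)\kappa_m$, condition \eqref{H} holds, and $\sigma\le\sigma_0$, then $\dim\cA\ge(\ln N)^m/K$.
\item[(iv)] If $\kappa>\kappa_1$, every solution satisfies Eq.~\eqref{sync}: each residue class of nodes modulo $q$ synchronizes, with a root-mean-square error of at most $K\sigma$.
\end{enumerate}
\end{theorem}

The orders in (i) and (iii) agree for $\kappa_{m+1}<\kappa<(1-\mu^2)\kappa_m$. For $\mu=0$ this is the whole $m$th step. The tolerated heterogeneity $\sigma_0$ does not shrink as the network grows. The classes in (iv) resemble the clusters produced by a common divisor of loop lengths in other delayed networks \cite{KAN11}.

\subsection{Influence of the base pattern}

For $c=2$ we have $|f(\xi)|=|\cos\pi\xi|$, wherever the two ones are placed. If $b$ does not divide $\ell$, then $\ell/b^j$ is at distance at least $b^{-j}$ from the integers. Hence $W(1)$ is the largest value of $W$ at a nonzero integer (compare Ref.~\onlinecite{HU02}). For $q=1$ this gives $\theta_m=W(1)^m$.

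For $B=[1~0~1]$ we have $g=q=2$ for all $n$, and
\begin{equation}
W(1)=\prod_{j\ge1}\cos\frac{\pi}{3^j}\approx0.46627,\qquad W(2)=\prod_{j\ge1}\Big|\cos\frac{2\pi}{3^j}\Big|\approx0.37144 .
\end{equation}
Let $\ell\ge4$ be coprime to $3$. The first factor of $W(\ell)$ is $1/2$, and $\ell/3^j\in[1/4,3/4)$ for some $j\ge2$. Thus $W(\ell)\le2^{-3/2}<W(2)$, and $W(2)$ is the largest value at a nonzero even integer. For odd $m$, one of the integers in Eq.~\eqref{theta} must be even. Therefore
\begin{equation}
\theta_m=\begin{cases}W(1)^m,& m\text{ even},\\ W(1)^{m-1}W(2),& m\text{ odd}.\end{cases}
\end{equation}
This sequence decreases strictly, and $\kappa_1,\dots,\kappa_4\approx1.591,\ 1.278,\ 1.088,\ 1.050$. Theorem~\ref{T2} with $\tau=0$ and $a_i=0$ now gives Eq.~\eqref{stair}. The lower bound in its last line comes from example (b) and the eigenvalue $1$.

The failure of criterion \eqref{crit} as a global statement is already visible in the $82$-node network of Ref.~\onlinecite{PLO16}. For $\tau=0$ and $a_i=0$, the subspace $u_{-i}=-u_i$, $v_{-i}=-v_i$ is invariant. Node $0$ is at rest there, so a solution in this subspace synchronizes only if it tends to the origin. The mode $\sin(2\pi i/82)$ has the eigenvalue $p_1=-\prod_{j=0}^3\cos(2\pi3^j/82)\approx0.3578$ and is unstable for $\kappa(1-p_1)<1$. By the center-stable manifold theorem, the solutions tending to the origin then form a null set in the subspace. So there are solutions that never synchronize for all $C<0.097$, whereas $1/n_{\min}=0.0625$. They start from special initial data and do not conflict with the simulations in Ref.~\onlinecite{PLO16}.

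That work also compared patterns with $b=6$ and $c=2$ and found no dependence on the arrangement. For these patterns $g\le5$ is coprime to $6^n+1$. By Eq.~\eqref{pk}, they all have exactly the same eigenvalue moduli. In general, however, the arrangement matters. The pattern $[1~1~0]$ gives the same size, degree, and fractal dimension as $[1~0~1]$, but it has $q=1$ and $\kappa_1=1/(1-W(1))\approx1.874$.

\section{Control of synchronization}\label{Sec:control}

In this section we count the feedback channels needed to remove the remaining degrees of freedom. We take identical nodes, $a_i=\mu$, and add to the activator equations in Eq.~\eqref{m} the input
\begin{equation}\label{fb}
\mathbf I(t)=\bH_0\bu(t)+\bH_1\bu(t-\tau),\qquad\|\bH_0\|+\|\bH_1\|\le\gamma,
\end{equation}
with a fixed gain bound $\gamma\ge\kappa$. The real matrices $\bH_0,\bH_1$ have zero row sums. Unlike the open-loop stimulus of Ref.~\onlinecite{PLO16}, this control is therefore noninvasive: it vanishes on synchronous solutions. Its number of channels is $r=\operatorname{rank}\bH_0+\operatorname{rank}\bH_1$.

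We say that the feedback \textit{synchronizes} the network if all differences $u_i-u_j$ and $v_i-v_j$ tend to zero, uniformly on bounded sets of initial data. Let $r_{\min}$ be the least $r$ for which this is possible.

For an upper bound, let $\theta_{m+1}<\theta<1-1/\kappa$. Let $\Pi'$ be the real orthogonal projection onto the modes $k\ne0$ with $|p_k|>\theta$, and take
\begin{equation}
\bH_0=0,\qquad\bH_1=-\kappa\bP\Pi'.
\end{equation}
The closed loop is Eq.~\eqref{m} with the circulant matrix $\bP-\bP\Pi'$, whose only mode above $\theta$ is the constant one. By Proposition~\ref{P3} with $q=1$ it synchronizes. The row sum bound $\Lambda$ may now depend on $n$, which affects only the speed of convergence. Hence $r_{\min}\le M(\theta)\le Kn^m$.

A lower bound does not follow from counting unstable modes alone, because one input of unrestricted gain can move many distinct poles. The gain bound has to be used; see Ref.~\onlinecite{SUM17} for a related trade-off between inputs and control cost. Let $1<\kappa<(1-\mu^2)\kappa_m$ and assume condition \eqref{H}. Take $\Omega$ and $\Gamma$ from Sec.~\ref{Sec:lin}, with $\epsilon R_0\ge1+2\gamma$. As shown above, $\det\Delta_\mu$ has at least $n^m/K$ zeros in $\Omega$.

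Suppose that the feedback synchronizes the network. The closed loop has the characteristic matrix $\Delta_c=\Delta_\mu-\bH_0-\e^{-\lambda\tau}\bH_1$. Consider
\begin{equation}
\psi(\lambda)=\frac{\det\Delta_c}{\det\Delta_\mu}=\det(\mathrm{Id}-\mathbf E),\qquad\mathbf E=(\bH_0+\e^{-\lambda\tau}\bH_1)\Delta_\mu^{-1}.
\end{equation}
Both $\Delta_c$ and $\Delta_\mu$ multiply constant vectors by $\kappa\e^{-\lambda\tau}(\chi-1)$, and this synchronous factor cancels in $\psi$.

The remaining factor of $\det\Delta_c$ has no zero with $\operatorname{Re}\lambda>0$. Otherwise the unstable eigenspace would be larger than its synchronous part, and the unstable manifold would contain a nonsynchronous state. That state is reached at arbitrarily late times from a bounded set of initial data, which contradicts synchronization. Thus $\psi$ has no zeros in the right half-plane and, for large $n$, at least $n^m/K$ poles in $\Omega$.

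The matrix $\mathbf E$ has rank at most $r$. By Eq.~\eqref{res}, $|\psi|\le K_3^{\,r}$ in a fixed connected neighborhood of $\Gamma$. At the point $R_0\in\Gamma$ we have $\|\mathbf E\|\le\gamma/(\epsilon R_0-1)\le1/2$, so $|\psi(R_0)|\ge2^{-r}$. The function $r\ln K_3-\ln|\psi|$ is therefore nonnegative and harmonic in this neighborhood, and at most $r\ln(2K_3)$ at $R_0$. Harnack's inequality and the interior gradient estimate give $|\psi'/\psi|\le Kr$ on $\Gamma$. By the argument principle, $\psi$ has at most $Kr$ poles in $\Omega$. Comparing the two counts gives $r\ge n^m/K$.

\begin{theorem}\label{T3}
In the setting of Theorem~\ref{T2}, let $a_i\equiv\mu$ and $\kappa_{m+1}<\kappa<(1-\mu^2)\kappa_m$, and assume condition \eqref{H}. For every fixed $\gamma\ge\kappa$, the least number of channels of a synchronizing feedback \eqref{fb} satisfies $r_{\min}\asymp(\ln N)^m$ as $n\to\infty$. The upper bound holds for every $\mu$ and $\tau$ whenever $\kappa>\kappa_{m+1}$.
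\end{theorem}

\section{Conclusion}\label{Sec:concl}

We have examined the degree criterion $Cn_{\min}>1$ on Cantor-type FitzHugh-Nagumo networks. It does not guarantee that all solutions synchronize. It does guarantee, for any fixed delay and bounded thresholds, that the dimension of the global attractor is at most a power of $\ln N$. For thresholds near zero the criterion is sharp in this sense, because the dimension is proportional to $N$ below it.

Above the criterion, the exponent is exactly $m$ between $\kappa_{m+1}$ and $\kappa_m$, provided that the thresholds are near zero and condition \eqref{H} holds. The exponent counts the separated groups of digits that an unstable wave number can contain. Each group can be placed at order $n$ levels of the hierarchy and so contributes one factor $\ln N$. For identical nodes, the same exponent gives the number of feedback channels needed at bounded gain.

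Our lower bounds rest on the unstable manifold of the equilibrium. They do not describe the long-time behavior of typical solutions, and they do not extend to $|\mu|\ge1$. Whether other invariant sets attain the upper bounds in that regime remains open, as does the exact order at $\kappa=1$ and at $\kappa=\kappa_m$.

\begin{thebibliography}{99}

\bibitem{PIK01} A. Pikovsky, M. Rosenblum, and J. Kurths, {\em Synchronization: A Universal Concept in Nonlinear Sciences} (Cambridge University Press, Cambridge, 2001).

\bibitem{OME15} I. Omelchenko, A. Provata, J. Hizanidis, E. Sch\"oll, and P. H\"ovel, Phys. Rev. E {\bf 91}, 022917 (2015).

\bibitem{ULO16} S. Ulonska, I. Omelchenko, A. Zakharova, and E. Sch\"oll, Chaos {\bf 26}, 094825 (2016).

\bibitem{KRI17} S. Krishnagopal, J. Lehnert, W. Poel, A. Zakharova, and E. Sch\"oll, Phil. Trans. R. Soc. A {\bf 375}, 20160216 (2017); arXiv:1607.08798.

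\bibitem{PLO16} S.A. Plotnikov, J. Lehnert, A.L. Fradkov, and E. Sch\"oll, Phys. Rev. E {\bf 94}, 012203 (2016); arXiv:1604.06203.

\bibitem{PLO19} S.A. Plotnikov and A.L. Fradkov, Chaos Soliton. Fract. {\bf 121}, 85 (2019).

\bibitem{AMI20} Z. Aminzare, B. Dey, E.N. Davison, and N.E. Leonard, J. Nonlinear Sci. {\bf 30}, 2235 (2020); arXiv:1707.00748.

\bibitem{STE14} E. Steur, W. Michiels, H. Huijberts, and H. Nijmeijer, Physica D {\bf 277}, 22 (2014).

\bibitem{FLU10} V. Flunkert, S. Yanchuk, T. Dahms, and E. Sch\"oll, Phys. Rev. Lett. {\bf 105}, 254101 (2010).

\bibitem{ZEE13} S. Zeeb, T. Dahms, V. Flunkert, E. Sch\"oll, I. Kanter, and W. Kinzel, Phys. Rev. E {\bf 87}, 042910 (2013); arXiv:1210.2821.

\bibitem{BAV92} A.V. Babin and M.I. Vishik, {\em Attractors of Evolution Equations} (North-Holland, Amsterdam, 1992).

\bibitem{CHU08} I. Chueshov and I. Lasiecka, Mem. Amer. Math. Soc. {\bf 195}, No. 912 (2008).

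\bibitem{SAR80} P. Sarnak, J. Funct. Anal. {\bf 37}, 302 (1980).

\bibitem{SID03} N. Sidorov and B. Solomyak, Duke Math. J. {\bf 120}, 353 (2003); arXiv:math/0210053.

\bibitem{CHU87} F.R.K. Chung, P. Diaconis, and R.L. Graham, Ann. Probab. {\bf 15}, 1148 (1987).

\bibitem{FIT61} R. FitzHugh, Biophys. J. {\bf 1}, 445 (1961).

\bibitem{NAG62} J. Nagumo, S. Arimoto, and S. Yoshizawa, Proc. IRE {\bf 50}, 2061 (1962).

\bibitem{HAL93} J.K. Hale and S.M. Verduyn Lunel, {\em Introduction to Functional Differential Equations} (Springer, New York, 1993), Chap. 10.

\bibitem{KRI99} T. Krisztin, H.-O. Walther, and J. Wu, {\em Shape, Smoothness and Invariant Stratification of an Attracting Set for Delayed Monotone Positive Feedback} (American Mathematical Society, Providence, 1999), Appendix I.

\bibitem{KAN11} I. Kanter {\em et al.}, EPL {\bf 93}, 66001 (2011).

\bibitem{HU02} T.-Y. Hu and K.-S. Lau, Proc. Amer. Math. Soc. {\bf 130}, 2711 (2002).

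\bibitem{SUM17} T. Summers and J. Ruths, arXiv:1707.04528 (2017).

\end{thebibliography}
\end{document}
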